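\documentclass[aps]{revtex4}
\usepackage{amsmath,amsfonts,bm}

\begin{document}

\title{Direct summation of the loop series for discrete statistical models on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The loop series of Chertkov and Chernyak expresses the partition function of a binary model on a
finite graph through a solution of the Bethe-Peierls/Belief-Propagation (BP) equations and a finite
sum over generalized loops. We prove it by summing the series as it stands. The weight of a bit with
magnetization $m$, at which $q$ marked edges meet, is the BP average of $(\sigma+m)^{-q}$. The sum
over subgraphs is therefore the average of a single product over the edges. Each factor of this
product, put over a common denominator, vanishes unless the two ends of its edge carry the same
spin, and what remains is the partition function. No change of basis, expansion of the beliefs, or
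auxiliary identity is needed. One computation covers the factor-graph model and both vertex models,
at every BP solution, with hard constraints allowed.
\end{abstract}

\maketitle

The Bethe-Peierls approximation \cite{Bethe,Peierls} treats a statistical model on a graph as though
the graph had no cycles. Its equations are also the fixed-point equations of Belief Propagation
\cite{Gallager,Pearl} and the stationarity conditions of the Bethe free energy \cite{YFW}, and the
abbreviation BP serves for all of them. Chertkov and Chernyak \cite{CCa,CCb} determined the error of
the approximation exactly for binary spins. The ratio of the true partition function to its BP value
is a finite sum over subgraphs without loose ends, and each term is an explicit product of local BP
averages.

Besides the contour-integral derivation of \cite{CCb}, three short routes to this formula are known.
The first changes the basis on every edge. It is the discrete derivation of \cite{CCa,CCb}, recast by
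Watanabe and Fukumizu \cite{WFa}, Forney and Vontobel \cite{FV}, and Mori \cite{Mori}. One supplies
two $2\times2$ matrices built from the BP messages, or an equivalent identity between hyperbolic
functions. One then checks that they are inverse to each other, and converts the transformed factors
into BP averages. The second route is due to Sudderth, Wainwright and Willsky \cite{SWW}; see also
\cite{WFb,Watanabe}. It rewrites the model in terms of beliefs and rests on a representation lemma:
each rewritten factor is a polynomial in the centered spins, with normalized central moments as its
coefficients. The third route is due to Xiao and Zhou \cite{XZ}, and has a projector form used for
tensor networks \cite{Evenbly,Midha}. It splits each edge into its BP part and a remainder. This
shows very quickly, for any alphabet, that only loops contribute. However, each term is left as a sum
over the configurations of an entire loop. To reach the product formula of \cite{CCb} one must still
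factorize the remainder and evaluate the resulting local sums.

All three routes transform the partition function until the loop weights appear. Here we start from
the weights. Once the weight of a bit is read as a negative moment of $\sigma+m$, the series is
summed by the distributive law, and the place of the matrix identity, the representation lemma, or
the factorization is taken by the addition of two fractions,
\begin{equation}
1+\frac{\pi-m}{\sigma+m}=\frac{\sigma+\pi}{\sigma+m}. \label{fraction}
\end{equation}
The complete proof is Section \ref{sec:Fac}.

The closest earlier work is \cite{CCb,XZ,SWW}. Giving every node its own copy of the spins, and
generating subgraphs from a product over edges, are devices of \cite{CCb,XZ}. The cancellation of
the fields that ends our computation is the reparameterization identity of \cite{WJW}, applied to
loops in \cite{SWW}. The bit weight is expressed through a central moment in \cite{CCb,SWW}. Our
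contribution is its negative-moment form and the direct summation that this form permits, which we
have not seen elsewhere.

The paper is arranged as follows. Section \ref{sec:Models} defines the models and states the result.
Section \ref{sec:Fac} proves it for factor graphs. Section \ref{sec:Ver} obtains the vertex models as
the case of bits of degree two, together with the description of BP as a choice of gauge. Section
\ref{sec:Con} assesses what has been saved. Appendix \ref{app:Bethe} identifies the leading term with
the Bethe free energy, and Appendix \ref{app:example} contains two examples. The proof uses neither
the appendices nor any cited result.

\section{Loop series for the factor-graph and vertex models}
\label{sec:Models}

\subsection{Bipartite factor-graph model}

Take a finite bipartite graph with edge set $E$, whose nodes are bits $i$ and checks $\alpha$. We
write $i\in\alpha$ when $(i\alpha)\in E$, and $k_i$ for the degree of $i$. Each bit carries a spin
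$\sigma_i=\pm1$. Each check carries a function $f_\alpha\geq0$, not identically zero, of the
neighboring spins ${\bm\sigma}_\alpha=(\sigma_i)_{i\in\alpha}$. The partition function is
\begin{equation}
Z=\sum_{\bm\sigma}\prod_\alpha f_\alpha({\bm\sigma}_\alpha).
\end{equation}
Real fields $h_i$ on the bits and $\chi_{i\alpha}$ on the edges define the beliefs
\begin{equation}
b_i(\sigma_i)=\frac{e^{h_i\sigma_i}}{z_i}=\frac{1+m_i\sigma_i}{2},\qquad
b_\alpha({\bm\sigma}_\alpha)=\frac{f_\alpha({\bm\sigma}_\alpha)}{z_\alpha}
\prod_{i\in\alpha}e^{\chi_{i\alpha}\sigma_i}, \label{beliefs}
\end{equation}
where $z_i$ and $z_\alpha$ normalize them to probability distributions, and $m_i=\tanh h_i\in(-1,1)$.
The fields form a BP solution if
\begin{align}
\sum_{\alpha\ni i}\chi_{i\alpha}&=(k_i-1)h_i &&\text{for every bit } i, \label{BP1}\\
\sum_{{\bm\sigma}_\alpha}b_\alpha({\bm\sigma}_\alpha)\,\sigma_i&=m_i
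&&\text{for every edge }(i\alpha). \label{BP2}
\end{align}
These are the BP equations of \cite{CCb}, written without division by $k_i-1$ so that bits of any
degree are admitted. The BP partition function is
\begin{equation}
Z_0=\prod_\alpha z_\alpha\prod_i z_i^{1-k_i}. \label{Z0}
\end{equation}

\subsection{Vertex models}

The general vertex model lives on an arbitrary finite graph. A spin $\sigma_{ac}=\sigma_{ca}=\pm1$
sits on each edge $(ac)$. Each node $a$ carries a function $f_a\geq0$, not identically zero, of the
spins ${\bm\sigma}_a$ on its edges, and $Z=\sum_{\bm\sigma}\prod_a f_a({\bm\sigma}_a)$. The model is
called orientable when the graph is bipartite. Each edge has two real fields, $\eta_{ac}$ and
$\eta_{ca}$, which define
\begin{equation}
b_a({\bm\sigma}_a)=\frac{f_a({\bm\sigma}_a)}{z_a}\prod_{c\sim a}e^{\eta_{ac}\sigma_{ac}},\qquad
m_{ac}=\tanh(\eta_{ac}+\eta_{ca}),\qquad
Z_0=\frac{\prod_a z_a}{\prod_{(ac)}2\cosh(\eta_{ac}+\eta_{ca})}. \label{vertexdefs}
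\end{equation}
Here $z_a$ normalizes $b_a$, and $c\sim a$ runs over the neighbors of $a$. The BP equations are
\begin{equation}
\sum_{{\bm\sigma}_a}b_a({\bm\sigma}_a)\,\sigma_{ac}=m_{ac}\qquad\text{for all } a
\text{ and all } c\sim a. \label{BPv}
\end{equation}

\subsection{Loop series}

Let $C$ be a set of edges, called marked. A node belongs to $C$ if it meets a marked edge, and it is
a loose end if it meets exactly one. A generalized loop is a nonempty $C$ without loose ends. It may
branch, and it need not be connected. The theorem of \cite{CCa,CCb} states that, in each of the three
models and for every BP solution,
\begin{equation}
Z=Z_0\Bigl(1+\sum_{\text{generalized loops }C}r(C)\Bigr), \label{main}
\end{equation}
with the following weights.

\subsubsection{General and orientable vertex models}

For both vertex models,
\begin{equation}
r(C)=\frac{\prod_{a\in C}\mu_a}{\prod_{(ac)\in C}(1-m_{ac}^2)},\qquad
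\mu_a=\sum_{{\bm\sigma}_a}b_a({\bm\sigma}_a)\prod_{c:\,(ac)\in C}(\sigma_{ac}-m_{ac}).
\label{rv}
\end{equation}

\subsubsection{Factor-graph model}

If $q_i$ denotes the number of marked edges at the bit $i$, then
\begin{gather}
r(C)=\prod_{\alpha\in C}\mu_\alpha\prod_{i\in C}\mu_i,\qquad
\mu_\alpha=\sum_{{\bm\sigma}_\alpha}b_\alpha({\bm\sigma}_\alpha)
\prod_{i:\,(i\alpha)\in C}(\sigma_i-m_i), \label{rf}\\
\mu_i=\frac{(1-m_i)^{q_i-1}+(-1)^{q_i}(1+m_i)^{q_i-1}}{2(1-m_i^2)^{q_i-1}}. \label{mui}
\end{gather}

\section{Loop series derivation for the factor-graph model}
\label{sec:Fac}

Define $r(C)$ by Eqs.~(\ref{rf},\ref{mui}) for every $C\subseteq E$, with $r(\emptyset)=1$. A loose
end makes $r(C)$ vanish: at a bit Eq.~(\ref{mui}) gives $\mu_i=0$, and at a check Eq.~(\ref{BP2})
gives $\mu_\alpha=0$. So the bracket in Eq.~(\ref{main}) is $\sum_{C\subseteq E}r(C)$, which we now
compute.

Draw $\sigma_i$ from $b_i$ for each bit and $(\pi_{i\alpha})_{i\in\alpha}$ from $b_\alpha$ for each
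check, all draws being independent, and write $\langle\cdot\rangle$ for the average. Canceling common
factors in Eq.~(\ref{mui}) gives
\begin{equation}
\mu_i=\frac{1+m_i}{2}\,(1+m_i)^{-q_i}+\frac{1-m_i}{2}\,(-1+m_i)^{-q_i}
=\bigl\langle(\sigma_i+m_i)^{-q_i}\bigr\rangle. \label{negative}
\end{equation}
Thus a marked edge contributes $1/(\sigma_i+m_i)$ to the average at its bit, and $\pi_{i\alpha}-m_i$
to the average at its check. By independence, and then by the distributive law and
Eq.~(\ref{fraction}),
\begin{equation}
\sum_{C\subseteq E}r(C)
=\sum_{C\subseteq E}\Biggl\langle\prod_{(i\alpha)\in C}
\frac{\pi_{i\alpha}-m_i}{\sigma_i+m_i}\Biggr\rangle
=\Biggl\langle\prod_{(i\alpha)\in E}\frac{\sigma_i+\pi_{i\alpha}}{\sigma_i+m_i}\Biggr\rangle.
\label{sum}
\end{equation}
The last fraction is zero if $\pi_{i\alpha}\neq\sigma_i$. Otherwise it is
$2/(1+m_i\sigma_i)=1/b_i(\sigma_i)$. Hence only the draws in which every check agrees with its bits
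survive, and
\begin{equation}
\sum_{C\subseteq E}r(C)
=\sum_{\bm\sigma}\prod_\alpha b_\alpha({\bm\sigma}_\alpha)\prod_i b_i(\sigma_i)^{1-k_i}
=\frac{Z}{Z_0}. \label{end}
\end{equation}
The last equality is the substitution of Eq.~(\ref{beliefs}): the exponentials cancel by
Eq.~(\ref{BP1}), and the normalizations make up $Z_0$. This proves Eq.~(\ref{main}).

\section{Loop series derivation for the vertex models}
\label{sec:Ver}

\subsection{General and orientable vertex models}

Regard the nodes of a vertex model as checks, and place a bit $i$ at the midpoint of each edge
$(ac)$. Put $\chi_{ia}=\eta_{ac}$, $\chi_{ic}=\eta_{ca}$ and $h_i=\eta_{ac}+\eta_{ca}$. Since $k_i=2$,
Eq.~(\ref{BP1}) holds automatically, and Eqs.~(\ref{beliefs},\ref{Z0},\ref{BP2}) become
Eqs.~(\ref{vertexdefs},\ref{BPv}). A set with no loose end at a bit marks both halves of an edge or
neither, so the two graphs have the same generalized loops. On a marked edge $q_i=2$, and
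Eq.~(\ref{mui}) gives $\mu_i=1/(1-m_{ac}^2)$. Thus Eq.~(\ref{rf}) is Eq.~(\ref{rv}). This proves
Eq.~(\ref{main}) for the general vertex model, and in particular for the orientable one.

\subsection{Belief propagation as a choice of gauge}

Equations (\ref{negative})--(\ref{end}) made no use of Eq.~(\ref{BP2}), and neither did the vanishing
of a loose end at a bit. Consequently, in a vertex model with arbitrary fields $\eta$,
\begin{equation}
Z=Z_0\sum_{C}r(C), \label{gauge}
\end{equation}
where $r$ is given by Eq.~(\ref{rv}) and $C$ runs over all sets of edges. This is the gauge
invariance of \cite{CCb}: the terms depend on $\eta$, but their total does not. If $a$ is a loose end
with marked edge $(ac)$, then $\mu_a$ is the difference of the two sides of Eq.~(\ref{BPv}). The
factors of all loose ends therefore vanish if and only if $\eta$ is a BP solution.

\section{Conclusions}
\label{sec:Con}

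The earlier proofs were already short, and what is saved here is their one preparatory lemma,
together with the work of matching its output to the stated weights. The weights enter
Eq.~(\ref{sum}) in their final form. The proof involves no basis, no matrix inverse and no
orthogonality relation, and it never computes the variance $1-m^2$. The factor-graph formula does not
have to be recovered from the vertex formula through equality nodes.

We do not claim a new algebraic identity. Since $(\sigma+m)(\sigma-m)=1-m^2$, the fraction
$(\pi-m)/(\sigma+m)$ equals $(\pi-m)(\sigma-m)/(1-m^2)$. This is the edge term of \cite{CCb}, and it
is the remainder of \cite{XZ} for binary spins when $\sigma=\pi$, while both equal $-1$ when
$\sigma\neq\pi$. Such an overlap is unavoidable. For a graph with one edge, whose two factors are
point masses, Eq.~(\ref{gauge}) is precisely the edge identity of \cite{CCb}, so every proof of
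Eq.~(\ref{gauge}) establishes that identity. The asymmetric form (\ref{fraction}) makes it evident,
and Eq.~(\ref{negative}) leads to that form without any guess.

Finally, positivity served only to call the beliefs probabilities. If $\langle\cdot\rangle$ is read as
a normalized finite sum, the same lines apply to complex factors and fields, provided that all $z_i$
and $z_\alpha$ are nonzero.

\appendix

\section{Bethe free energy}
\label{app:Bethe}

The Bethe free energy \cite{YFW} is
\begin{equation}
F=\sum_\alpha\sum_{{\bm\sigma}_\alpha}b_\alpha\ln\frac{b_\alpha}{f_\alpha}
-\sum_i(k_i-1)\sum_{\sigma_i}b_i\ln b_i,
\end{equation}
where terms with $b_\alpha=0$ are omitted. At a BP solution, Eqs.~(\ref{beliefs},\ref{BP2}) give
\begin{equation}
F=\sum_\alpha\Bigl(\sum_{i\in\alpha}\chi_{i\alpha}m_i-\ln z_\alpha\Bigr)
-\sum_i(k_i-1)(h_im_i-\ln z_i).
\end{equation}
The terms containing $m_i$ cancel by Eq.~(\ref{BP1}), so $Z_0=e^{-F}$. The vertex models are the case
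$k_i=2$.

\section{Single loop and branching loop examples}
\label{app:example}

Take two bits and two checks $a,b$, each check adjacent to both bits. Listing values in the order
$++,+-,-+,--$, let $f_a=(5,1,1,1)$ and $f_b=(5,3,3,9)$. The fields $h_i=\chi_{ib}=\frac12\ln3$ and
$\chi_{ia}=0$ solve the BP equations, with $m_i=1/2$ and both check beliefs equal to $(5,1,1,1)/8$.
The normalizations are $z_a=8$, $z_b=24$ and $z_i=4/\sqrt3$, so $Z_0=36$. On the only loop,
$\mu_a=\mu_b=1/4$ and $\mu_i=4/3$. The series gives $36\,(1+1/9)=40$, and direct summation gives
$Z=25+3+3+9=40$.

Now add a third check $c$, with $f_c=f_b$ and $\chi_{ic}=\chi_{ib}$. The BP equations still hold, and
$Z_0=162$. There are three simple loops, each of weight $1/9$. There is also one branching loop, on
which $q_i=3$ and $\mu_i=-16/9$, of weight $(1/4)^3(16/9)^2=4/81$. The series gives $162+54+8=224$,
and direct summation gives $Z=125+9+9+81=224$.

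\end{document}
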